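\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\KL}{KL}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[3]{\langle #1,#2\rangle_{#3}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{Approximate Temporal Difference Control is a Gradient Descent
Exactly for Gibbs-Reversible Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference (TD) learning with a nonlinear value function can
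oscillate or diverge. Ollivier showed that it is a gradient descent when
it evaluates one \emph{fixed}, reversible policy. In \emph{control}, the
policy is recomputed from the value estimate after each step, and then
even linear TD can oscillate.

We extend the gradient descent theorem to control. Suppose that the
regularized greedy policy of every function $V$ is reversible with respect
to a Gibbs measure $\nu e^{\beta V}$, as Metropolis and heat-bath policies
are. Then, for every smooth family of value functions and at every
temperature, the mean TD step is a positive multiple of the negative
gradient of one explicit loss.

For $\beta=0$ this is Ollivier's theorem. For $\beta>0$ the loss is the
regret of the current policy plus a relative entropy. Without discounting,
the centered TD step is $1/\beta$ times the true policy gradient. The
discounted online algorithm, projected onto a compact convex set, converges
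almost surely to the set of stationary points of the loss.

The condition is necessary. If it fails and there are at least three
states, then the mean TD flow has a periodic orbit for some reward and some
family. We also classify the functions of the TD error that yield a
gradient descent, and obtain such an algorithm for softmax navigation on
any undirected graph.
\end{abstract}

The TD algorithm moves a value estimate towards a target computed from that
same estimate. With function approximation, it need not decrease any
objective function, and it can diverge when the approximation is nonlinear
\cite{TVR97}. Ollivier \cite[Theorem~1]{Oll18} found an exception that
needs no assumption on the approximating family. If the evaluated policy
defines a reversible Markov chain, TD is a gradient descent of a mixture of
the Dirichlet and $L^2$ norms of the error.

Later extensions restrict the family. For linear families and arbitrary
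chains, TD is a ``splitting'' of the gradient of the same norm \cite{LO21},
an idea also used for wide networks \cite{TPO23}. For linear families,
reversibility also helps off-policy \cite{OGB25}. Brandfonbrener and Bruna
\cite{BB20} prove convergence for well-conditioned overparameterized
families on nearly reversible chains, and build divergent examples for many
non-reversible ones. All these results keep the policy fixed.

When the policy follows the value estimate, as in SARSA, the target and the
sampling distribution both move. Linear SARSA can oscillate \cite{Gor96}.
It is known to converge when the policy depends on the estimate with a
small Lipschitz constant, which for softmax policies means a high
temperature \cite{MMR08,ZXL19}. For arbitrary Lipschitz constants,
\cite{ZTL23} obtains convergence to a bounded region. Guarantees for
nonlinear control have used networks close to initialization
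\cite{CYLW19}, noise and regularization strong enough to dominate the
motion of the target \cite{SKI26}, or a saddle-point algorithm in place of
TD \cite{Dai18}.

We prove that on-policy TD control is itself a gradient descent, for every
smooth family, under a condition that we call \emph{Gibbs-reversibility}
(Theorem~\ref{thm:main}). There is no restriction on the temperature, on the
size of the rewards or on the initial parameter. Every fixed reversible
policy satisfies the condition, so the theorem contains Ollivier's. The
loss now measures the quality of the policy as well as that of the value
estimate, and centered TD turns out to be an exact policy gradient
(Theorem~\ref{thm:pg}).

We then show that no weaker condition suffices
(Theorem~\ref{thm:converse}). In particular, it is not enough that each
successive policy be reversible. The discussion in \cite{Oll18} suggests
using the Metropolis policy that targets $e^{\beta V_\theta}$. With the raw
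rewards, this scheme can cycle on every connected graph with at least three
vertices (Corollary~\ref{cor:cycles}). It becomes a gradient descent once an
entropy bonus of size $O(1/\beta)$ is added to the rewards. Finally,
Section~\ref{sec:online} treats the algorithm run along a single
trajectory.

Like reversibility, our condition is a strong one. Its natural setting is
navigation and local search, where moves can be undone and the agent knows
which state each move leads to.

\section{Notation and Background on Greedy Policies}
\label{sec:notation}

\paragraph{Regularized decision processes.}
There are $n$ states, and functions on states are vectors in $\R^n$.
Products and exponentials of functions are taken pointwise. The discount
factor is $\gamma\in[0,1]$.

In state $s$ the agent takes a \emph{decision} $p$, typically a probability
distribution over actions. The next state then has law $P^p(s,\cdot)$, and
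the reward has mean $R(s)+B^p(s)$. The \emph{state reward} $R\in\R^n$ is
arbitrary and is not known to the agent. The \emph{bonus} $B$ is bounded and
known; it is an entropy in our examples, as in the theory of regularized
decision processes \cite{GSP19}. A policy $\pi$ assigns a decision to each
state. For $\gamma<1$ its value function, bonus included, is $V^\pi$.

The Bellman optimality operator is
\begin{equation}
TV:=R+HV,\qquad HV(s):=\max_p\big\{B^p(s)+\gamma\,(P^pV)(s)\big\}.
\end{equation}
For $\gamma<1$ it is a contraction in the sup norm, and its fixed point is
the optimal value function $V^*$.

We assume throughout that each $V$ has a \emph{greedy policy} $\pi_V$
attaining the maximum, whose transition matrix $P_V$ is irreducible and
locally Lipschitz in $V$. Its stationary distribution $\mu_V$ is then
positive and locally Lipschitz in $V$. None of these objects depends on $R$.

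Using $\pi_V$ as a competitor in $HW$, and $\pi_W$ in $HV$, gives
\[
\gamma P_V(W-V)\le HW-HV\le \gamma P_W(W-V).
\]
So $H$ and $T$ are of class $C^1$, and satisfy the usual envelope formula
\begin{equation}
\label{eq:env}
\frac{\partial\, TV(s)}{\partial V(s')}
=\frac{\partial\, HV(s)}{\partial V(s')}=\gamma P_V(s,s').
\end{equation}
For a constant $c$ we have $H(V+c)=HV+\gamma c$. If $\gamma>0$, it follows
that $P_{V+c}=P_V$ and $\mu_{V+c}=\mu_V$.

\paragraph{Approximate TD control.}
Let $(V_\theta)_{\theta\in\R^d}$ be a smooth family of functions on states.
We abbreviate the subscript $V_\theta$ to $\theta$, as in $\pi_\theta$,
$P_\theta$, $\mu_\theta$. In state $s$ the agent acts according to
$\pi_\theta$, observes a reward $r$ and a next state $s'$, and adds to
$\theta$ a small multiple of
\begin{equation}
\label{eq:td}
\Delta\theta:=\big(r+\gamma V_\theta(s')-V_\theta(s)\big)\,
\partial_\theta V_\theta(s).
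\end{equation}
This is the ordinary TD update. Since $\pi_\theta$ is greedy, the first
factor has conditional mean $\delta_\theta(s)$ given $s$, where
$\delta_V:=TV-V$ is the Bellman error. The \emph{mean step} is therefore
\begin{equation}
\label{eq:mean}
\E_{s\sim\mu_\theta}\Delta\theta
=\scal{\partial_\theta V_\theta}{\delta_\theta}{\mu_\theta},
\end{equation}
with the notation $\scal{f}{h}{m}:=\sum_s m(s)f(s)h(s)$.

\paragraph{Gibbs-reversibility.}
A transition matrix $P$ is reversible with respect to a positive measure $m$
if $m(s)P(s,s')$ is symmetric in $(s,s')$. In that case $m$ is stationary.
We call the greedy policies \emph{Gibbs-reversible} if there are a positive
probability distribution $\nu$ and a real number $\beta$ such that, for
every $V$, the matrix $P_V$ is reversible with respect to
\begin{equation}
m_V:=\nu e^{\beta V}.
\end{equation}
Then $\mu_V=m_V/Z_V$, where $Z_V:=\sum_s m_V(s)$.

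\paragraph{Three examples.}
The first example is a \emph{fixed reversible policy}. There is a single
decision in each state, $\beta=0$, $\nu$ is the stationary distribution, and
$V^*$ is the value function of the policy.

The other two are classical Markov chains \cite[Ch.~3]{LPW09}, which we
view as greedy policies. Let $\gamma>0$, let $\beta>0$ be arbitrary, and put
$\tau:=\gamma/\beta$. Fix any positive distribution $\nu$.

\emph{Metropolis policies.} Let $Q$ be an irreducible transition matrix such
that $Q(s,y)>0$ if and only if $Q(y,s)>0$. The environment proposes a move
to $y\sim Q(s,\cdot)$. The agent chooses a probability $p\in[0,1]$ of
accepting it, and stays at $s$ otherwise. For this choice it receives the
bonus
\begin{equation}
\label{eq:bonus}
-\tau\Big(p\ln\frac{p}{w(s,y)}-p+1\Big),\qquad
w(s,y):=\frac{\nu(y)Q(y,s)}{\nu(s)Q(s,y)}.
\end{equation}
The sum of \eqref{eq:bonus} and $\gamma p\,(V(y)-V(s))$ is concave in $p$,
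and is largest at $p=\min\big(1,w(s,y)e^{\beta(V(y)-V(s))}\big)$. Hence, for
$y\ne s$,
\begin{equation}
\label{eq:metro}
m_V(s)P_V(s,y)=\min\big(m_V(s)Q(s,y),\,m_V(y)Q(y,s)\big),
\end{equation}
which is symmetric.

\emph{Heat-bath policies.} The environment draws a ``menu'' $z$ from a
finite set, with probability $M(s,z)$. Let $q_z(s')\propto\nu(s')M(s',z)$.
The agent chooses the law $p\ll q_z$ of the next state and receives the
bonus $-\tau\KL(p\,|\,q_z)$. The greedy choice is the softmax
$p\propto q_ze^{\beta V}$. So
\[
m_V(s)P_V(s,s')=\sum_z
\frac{m_V(s)M(s,z)\;m_V(s')M(s',z)}{\sum_y m_V(y)M(y,z)}
\]
is symmetric. We assume that the menus connect the state space. For
instance, $z$ may be a random edge at $s$, of which the agent picks an
endpoint. Or the states may be strings, and $z$ the current string with a
random position erased, which the agent fills in.

In both examples the value of an action is the value of the state it leads
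to, and \eqref{eq:td} is entropy-regularized SARSA for these action values.

\paragraph{The Dirichlet form and the loss.}
For Gibbs-reversible policies, the Dirichlet form of $\pi_V$ is
\begin{equation}
\label{eq:dir}
\begin{split}
\cE_V(h,f)&:=\frac12\sum_{s,s'}m_V(s)P_V(s,s')
\big(h(s')-h(s)\big)\big(f(s')-f(s)\big)\\
&\phantom{:}=\scal{h}{(\Id-P_V)f}{m_V},
\end{split}
\end{equation}
where the second equality uses reversibility.

The loss averages these forms along the segment from $V^*$ to $V$. For
$u\in[0,1]$ put
\[
f:=V-V^*,\qquad W_u:=V^*+uf,\qquad
f_u:=\frac{e^{\beta(1-u)f}-1}{\beta},
\]
with $f_u:=(1-u)f$ if $\beta=0$. Define
\begin{equation}
\cD(V):=2\int_0^1\cE_{W_u}(f_u,f)\,du,\qquad
\cK(V):=2\int_0^1\scal{f_u}{f}{m_{W_u}}\,du .
\end{equation}
For $u<1$, $f_u$ is an increasing function of $f$ that vanishes at $0$. So
$\cD$ and $\cK$ are nonnegative, $\cD$ vanishes only when $V-V^*$ is
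constant, and $\cK$ only when $V=V^*$. For a fixed reversible policy with
stationary distribution $\mu$, they reduce to the squared norms
$\norm{V-V^*}_{\mathrm{Dir}}^2$ and $\norm{V-V^*}_\mu^2$ of \cite{Oll18}.

For positive measures of any total mass, we write
$\KL(m\,|\,m'):=\sum_s\big(m\ln(m/m')-m+m'\big)(s)$.

\section{Approximate TD Control for Gibbs-Reversible Policies}
\label{sec:main}

One can apply Ollivier's theorem to $\pi_\theta$ with $\theta$ frozen. This
shows that the TD step decreases a distance to $V^{\pi_\theta}$, but both the
distance and the target change with $\theta$, so it gives no Lyapunov
function. Our main theorem provides one loss for the whole run.

\begin{thm}
\label{thm:main}
Suppose that the greedy policies are Gibbs-reversible and that
$0\le\gamma<1$. Let
\[
\cL:=\gamma\,\cD+(1-\gamma)\,\cK .
\]
Then, for every state reward and every smooth family $(V_\theta)$, the mean
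step of approximate TD control is
\begin{equation}
\label{eq:main}
\E_{s\sim\mu_\theta}\Delta\theta
=-\frac1{2Z_\theta}\,\partial_\theta\,\cL(V_\theta).
\end{equation}
If $\beta\neq0$, the two terms of the loss are
\begin{align}
\gamma\,\cD(V)&=\frac{2(1-\gamma)}{\beta}\sum_s m_V(s)
\big(V^*(s)-V^{\pi_V}(s)\big),\label{eq:regret}\\
(1-\gamma)\,\cK(V)&=\frac{2(1-\gamma)}{\beta^2}\KL(m_V\,|\,m_{V^*}).
\label{eq:kl}
\end{align}
\end{thm}

The derivative in \eqref{eq:main} is a total derivative: it includes the
effect of $\theta$ on the policy and on the stationary distribution. The
positive scalar $1/Z_\theta$ changes the speed of the gradient flow but not
its paths. For a fixed policy $Z_\theta=1$, and \eqref{eq:main} is
\cite[Theorem~1]{Oll18}.

Two facts make the proof work. Because the policy is greedy, its variation
does not contribute to the derivative \eqref{eq:env} of the target. Because
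the measure is Gibbs, the weight $m_V(s)$ depends on $V$ only through $V(s)$.
So the change of policy affects only the diagonal of the Jacobian of the
unnormalized TD field, and reversibility makes the rest symmetric.

\begin{proof}
Define the $C^1$ vector field $g(V):=m_V\,\delta_V$ on $\R^n$. By
\eqref{eq:mean}, the mean step is
$Z_\theta^{-1}\sum_s g(V_\theta)(s)\,\partial_\theta V_\theta(s)$. So
\eqref{eq:main} will follow from the chain rule once we show that
$\nabla\cL=-2g$.

For $s'\ne s$, formula \eqref{eq:env} gives
\[
\frac{\partial\, g(V)(s)}{\partial V(s')}=\gamma\,m_V(s)P_V(s,s'),
\]
which is symmetric in $(s,s')$. By the Poincar\'e lemma, $-2g$ is the
gradient of
\[
\cL_0(V):=-2\int_0^1 g(W_t)\cdot f\,dt
=-2\int_0^1\scal{f}{\delta_{W_t}}{m_{W_t}}\,dt .
\]
Since $\delta_{V^*}=0$, formula \eqref{eq:env} also gives
$\delta_{W_t}=-\int_0^t(\Id-\gamma P_{W_u})f\,du$. Moreover
\[
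\int_u^1 m_{W_t}f\,dt=m_{W_u}\int_u^1e^{\beta(t-u)f}f\,dt=m_{W_u}f_u .
\]
Exchanging the integrals in $t$ and $u$, we obtain
\[
\cL_0(V)=2\int_0^1\scal{f_u}{(\Id-\gamma P_{W_u})f}{m_{W_u}}\,du .
\]
Now write $\Id-\gamma P=\gamma(\Id-P)+(1-\gamma)\Id$ and use \eqref{eq:dir}.
This shows that $\cL_0=\cL$ and proves \eqref{eq:main}.

Let $\beta\ne0$. Then $m_{W_u}f_u=(m_V-m_{W_u})/\beta$. Therefore
\[
\cK(V)=\frac2\beta\sum_s
\Big(m_Vf-\frac{m_V-m_{V^*}}{\beta}\Big)(s),
\]
which gives \eqref{eq:kl} because $\beta f=\ln(m_V/m_{V^*})$.

Next, $(\Id-P_{W_u})f$ has zero sum against the stationary measure
$m_{W_u}$. Hence
$\cE_{W_u}(f_u,f)=\beta^{-1}\scal{1}{(\Id-P_{W_u})f}{m_V}$. Integrating in
$u$ with the help of \eqref{eq:env} yields
\begin{equation}
\label{eq:Dformula}
\gamma\,\cD(V)=\frac2\beta\,
\scal{1}{(TV^*-\gamma V^*)-(TV-\gamma V)}{m_V}.
\end{equation}
Here $TV^*-\gamma V^*=(1-\gamma)V^*$. The mean one-step reward of $\pi_V$ is
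equal both to $TV-\gamma P_VV$ and to $V^{\pi_V}-\gamma P_VV^{\pi_V}$.
Summing against $m_V$ gives
$\scal{1}{TV-\gamma V}{m_V}=(1-\gamma)\scal{1}{V^{\pi_V}}{m_V}$, and
\eqref{eq:regret} follows.
\end{proof}

To include $\gamma=1$, we center the TD error. The centered step is
\begin{equation}
\Delta^{\mathrm c}\theta:=\big(r+\gamma V_\theta(s')-V_\theta(s)
-\E_{\mu_\theta}\delta_\theta\big)\,\partial_\theta V_\theta(s).
\end{equation}
Let $\rho(\pi)$ be the long-run average reward of $\pi$, bonus included. When
$\gamma=1$ we have $\E_{\mu_\theta}\delta_\theta=\rho(\pi_\theta)$, so this is
the usual TD update with centered rewards.

\begin{thm}
\label{thm:pg}
Suppose that the greedy policies are Gibbs-reversible with $\beta>0$, and
that $0\le\gamma\le1$. Let
\[
J(V):=\rho(\pi_V)-\frac{1-\gamma}{\beta}\KL(\mu_V\,|\,\nu).
\]
Then, for every state reward and every smooth family $(V_\theta)$,
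\begin{equation}
\E_{s\sim\mu_\theta}\Delta^{\mathrm c}\theta
=\frac1\beta\,\partial_\theta J(V_\theta).
\end{equation}
In particular, for $\gamma=1$ the mean centered step is
$\beta^{-1}\partial_\theta\,\rho(\pi_\theta)$.
\end{thm}

\begin{proof}
By stationarity, $\rho(\pi_V)=\E_{\mu_V}[TV-\gamma V]$. Also
$\KL(\mu_V\,|\,\nu)=\beta\,\E_{\mu_V}V-\ln Z_V$. Thus
\[
J(V)=\E_{\mu_V}\delta_V+\frac{1-\gamma}{\beta}\ln Z_V .
\]
The derivatives of $\mu_V$, $\delta_V$ and $\ln Z_V$ in a direction $h$ are
$\beta\mu_V(h-\E_{\mu_V}h)$, $(\gamma P_V-\Id)h$ and $\beta\,\E_{\mu_V}h$.
So the derivative of $J$ is
\[
\beta\scal{h}{\delta_V-\E_{\mu_V}\delta_V}{\mu_V}
+\E_{\mu_V}[(\gamma P_V-\Id)h]+(1-\gamma)\E_{\mu_V}h .
\]
The last two terms cancel by stationarity. Take
$h=\partial_\theta V_\theta$.
\end{proof}

Suppose that $\gamma=1$ and that $TU^*=U^*+\rho^*$ for some function $U^*$
and constant $\rho^*$. Define $\cD$ with $U^*$ in place of $V^*$. The
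derivation of \eqref{eq:Dformula} is unchanged, and gives
$\cD(V)/Z_V=\frac2\beta(\rho^*-\rho(\pi_V))$. The mean centered step is then
$-\frac12\partial_\theta\big(\cD(V_\theta)/Z_\theta\big)$. This is the
counterpart for control of \cite[Theorem~2]{Oll18}.

Theorem~\ref{thm:pg} also describes the fixed points of the uncentered
algorithm.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:pg}, suppose that one coordinate
of $\theta$ is an additive constant in $V_\theta$. Then every zero of the
mean step \eqref{eq:mean} is a critical point of $J(V_\theta)$.
\end{cor}

\begin{proof}
That coordinate of the mean step is $\E_{\mu_\theta}\delta_\theta$. When it
vanishes, the centered and uncentered steps agree.
\end{proof}

Schulman, Chen and Abbeel \cite{SCA17} decompose the soft Q-learning update
into a policy gradient term and a value-fitting term. With one-step targets,
their policy gradient term uses estimated values, and is in general biased;
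\cite[Proposition~4]{Oll18} bounds a bias of this kind. Theorem~\ref{thm:pg}
gives the true gradient, however poorly $V_\theta$ approximates the value
function. Its closest analogue is the covariance formula for the energy
gradient in variational Monte Carlo; see \cite{BGL20} for the link between
that subject and control.

\section{Gibbs-Reversibility is Necessary}
\label{sec:converse}

In this section $0<\gamma<1$. We prove the converse of
Theorem~\ref{thm:main} within a larger class of algorithms, in which a
function is applied to the Bellman error. Let $\phi\colon\R\to\R$ be of class
$C^1$, with $\phi(0)=0$, $\phi'(0)=1$, and $\phi(x)\ne0$ for $x\neq0$.
Consider the step and its \emph{mean flow}
\begin{equation}
\label{eq:phi}
\Delta^\phi\theta:=\phi(\delta_\theta(s))\,\partial_\theta V_\theta(s),
\qquad
\dot\theta=\scal{\partial_\theta V_\theta}{\phi(\delta_\theta)}{\mu_\theta}.
\end{equation}
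For $\phi(x)=x$ this is the mean flow of ordinary TD. Put
$\phi_\kappa(x):=(1-e^{-\kappa x})/\kappa$ for $\kappa\ne0$, and
$\phi_0(x):=x$.

\begin{thm}
\label{thm:converse}
Suppose that $n\ge3$. The following are equivalent.
\begin{itemize}
\item[(a)] For every state reward there are a $C^2$ function $\cL$ and a
continuous function $c>0$ on $\R^n$ such that, for every smooth family, the
mean flow is $\dot\theta=-c(V_\theta)\,\partial_\theta\cL(V_\theta)$.
\item[(b)] There is no state reward and no smooth family for which the mean
flow has a nonconstant periodic orbit.
\item[(c)] There are real numbers $\kappa,\beta$ and a positive distribution
$\nu$ such that $\phi=\phi_\kappa$ and every $P_V$ is reversible with
respect to $\nu\exp(\beta V+\kappa HV)$.
\end{itemize}
In particular, ordinary TD control satisfies (a) or (b) if and only if the
greedy policies are Gibbs-reversible.
\end{thm}

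The periodic orbits come from the failure of the Frobenius integrability
condition. The mechanism is the one behind Carath\'eodory's theorem in
thermodynamics \cite{Car09}. We give a direct construction, which needs
differentiability at one point only. Below, $i,j,k$ are states and
$\partial_k$ stands for $\partial/\partial V(k)$.

\begin{lem}
\label{lem:loop}
Let $g\colon\R^n\to\R^n$ be locally Lipschitz, and differentiable at $W$.
Put $\Omega_{jk}:=\partial_kg_j-\partial_jg_k$. Suppose that at $W$, for some
distinct $i,j,k$,
\begin{equation}
\label{eq:frob}
g_i\Omega_{jk}+g_j\Omega_{ki}+g_k\Omega_{ij}\neq0 .
\end{equation}
Then there is a smooth family $(V_\theta)_{\theta\in\R^2}$ for which
$\dot\theta=\sum_sg_s(V_\theta)\,\partial_\theta V_\theta(s)$ has a periodic
orbit along which $V_\theta$ is not constant.
\end{lem}

\begin{proof}
Let $G:=g(W)$ and let $A$ be the Jacobian of $g$ at $W$. After a cyclic
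permutation of $i,j,k$ we may assume that $G_i\ne0$. With $(e_s)$ the
standard basis, the vectors $a:=G_ie_j-G_je_i$ and $b:=G_ie_k-G_ke_i$ are
orthogonal to $G$. Moreover $a\cdot Ab-b\cdot Aa$ is $G_i$ times the left side
of \eqref{eq:frob}. Exchanging $a$ and $b$ if needed, we have
$\bar q:=\frac12(b\cdot Aa-a\cdot Ab)>0$.

Let $x(t):=a\cos t+b\sin t$. The function $q:=x'\cdot Ax$ has mean $\bar q$,
so there is a smooth $2\pi$-periodic function $y$ with $y'=\bar q-q$.
Consider the loop
\[
\Gamma(t):=W+\eps\,x(t)+\eps^2y(t)\,G/\norm{G}^2 .
\]
Uniformly in $t$ as $\eps\to0$,
\begin{align*}
g(\Gamma)\cdot\Gamma'
&=\big(G+\eps Ax+o(\eps)\big)\cdot
\big(\eps x'+\eps^2y'G/\norm{G}^2\big)\\
&=\eps^2(y'+q)+o(\eps^2)=\eps^2\bar q+o(\eps^2).
\end{align*}
Fix $\eps$ so that this is positive for all $t$.

Set $V_\theta:=\chi(\norm\theta)\,\Gamma(\arg\theta)$, where $\chi$ is smooth,
equal to $0$ near $0$ and to $1$ near $1$. At $\theta=(\cos t,\sin t)$, the
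velocity $\dot\theta$ is $g(\Gamma(t))\cdot\Gamma'(t)$ times
$(-\sin t,\cos t)$. So the unit circle is a periodic orbit, and
$\Gamma'\ne0$ along it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\emph{(c) implies (a).} Write $m_V:=\nu\exp(\beta V+\kappa HV)$ and
$Z_V:=\sum_sm_V(s)$. The field $g:=m_V\phi_\kappa(\delta_V)$ is $C^1$. Since
$\kappa\phi_\kappa+\phi_\kappa'=1$, formula \eqref{eq:env} gives, for
$k\ne j$,
\[
\partial_kg_j=\gamma\,m_V(j)P_V(j,k)\,
(\kappa\phi_\kappa+\phi'_\kappa)(\delta_V(j))=\gamma\,m_V(j)P_V(j,k).
\]
This is symmetric, so $-2g=\nabla\cL$ for some $C^2$ function $\cL$. Take
$c(V):=1/(2Z_V)$.

\emph{(a) implies (b).} Along the flow,
$\frac{d}{dt}\cL(V_\theta)=-\norm{\dot\theta}^2/c(V_\theta)$. So periodic
orbits are constant.

\emph{(b) implies (c).} Let $\ell_s(V):=\ln\mu_V(s)$, and now put
$g:=\mu_V\phi(\delta_V)$. By Rademacher's theorem, $V\mapsto\mu_V$ is
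differentiable almost everywhere. Fix a point $W$ where it is, and write
$\mu_j$, $P_{jk}$, $\delta_j$ for the values at $W$. For $k\ne j$,
\begin{equation}
\label{eq:jac}
\partial_kg_j=g_j\,\partial_k\ell_j+\gamma\,\phi'(\delta_j)\,\mu_jP_{jk}.
\end{equation}
By (b) and Lemma~\ref{lem:loop}, the left side of \eqref{eq:frob} vanishes
for all distinct $i,j,k$ and for every $R$. By choosing $R$, we can give the
vector $\delta=R+HW-W$ any value, without changing $\mu$, $P$ or the
derivatives of $\ell$. We make two such choices.

First take $\delta_i\ne0$ and $\delta_j=\delta_k=0$. Then $\Omega_{jk}=0$,
which by \eqref{eq:jac} reads $\mu_jP_{jk}=\mu_kP_{kj}$. Since $n\geq3$,
this applies to every pair $j\ne k$. So $P_W$ is reversible. By continuity,
$P_V$ is reversible for every $V$.

Next take $\delta_i\neq0$, $\delta_j\ne0$ and $\delta_k=0$. Let
$\psi:=(1-\phi')/\phi$ on $\R\setminus\{0\}$. By \eqref{eq:jac} and
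reversibility,
\[
\Omega_{jk}=g_j\big(\partial_k\ell_j-\gamma\,\psi(\delta_j)P_{jk}\big),
\]
and the same holds with $i$ in place of $j$. The relation
$g_i\Omega_{jk}=g_j\Omega_{ik}$ becomes
\begin{equation}
\label{eq:key}
\partial_k\ell_j-\gamma\,\psi(\delta_j)P_{jk}
=\partial_k\ell_i-\gamma\,\psi(\delta_i)P_{ik}.
\end{equation}
By irreducibility we may choose $i\ne k$ with $P_{ik}>0$. Varying $\delta_i$
alone then shows that $\psi$ is a constant $\kappa$. Thus
$\phi'=1-\kappa\phi$, that is, $\phi=\phi_\kappa$.

It remains to identify $\mu_V$. Put $h_s(V):=\ell_s(V)-\kappa HV(s)$. By
\eqref{eq:env}, equation \eqref{eq:key} says that $\partial_k(h_i-h_j)=0$
almost everywhere, for all distinct $i,j,k$. The function $h_i-h_j$ is
locally Lipschitz, so it depends only on $V(i)$ and $V(j)$. It is also
unchanged when a constant is added to $V$. Hence
\[
(h_i-h_j)(V)=(h_i-h_j)(0)+F_{ij}\big(V(i)-V(j)\big)
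\]
for a continuous function $F_{ij}$ with $F_{ij}(0)=0$. For distinct $i,j,k$
we get
\[
F_{ij}(x)+F_{jk}(y)=F_{ik}(x+y)\qquad\text{for all }x,y\in\R.
\]
Setting $x=0$ or $y=0$ shows that these three functions coincide. They are
then additive and continuous, hence linear. Also $F_{ji}(x)=-F_{ij}(-x)$, and
any two pairs of states are linked through triples, so all the $F_{ij}$ have
the same slope $\beta$. Therefore $h_s(V)-h_s(0)-\beta V(s)$ does not depend
on $s$. This means that $\mu_V\propto\nu\exp(\beta V+\kappa HV)$, with
$\nu(s)\propto e^{h_s(0)}$.
\end{proof}

\paragraph{Reversible policies that cycle.}
The most common navigation rule is a softmax over all neighbors of the
current state. Let $Q$ be irreducible and reversible with respect to $\nu$,
for instance the simple random walk on a connected graph. Let $\beta>0$ and
$\tau:=\gamma/\beta$. In \emph{softmax navigation}, the agent chooses the law
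$p\ll Q(s,\cdot)$ of the next state, with mean bonus
$-\tau\KL(p\,|\,Q(s,\cdot))$. This is a discounted version of Todorov's model
\cite{Tod06}. Here
\[
HV=\tau\ln\big(Qe^{\beta V}\big),\qquad
P_V(s,s')=\frac{Q(s,s')e^{\beta V(s')}}{(Qe^{\beta V})(s)},
\]
and $P_V$ is reversible with respect to
\begin{equation}
\label{eq:softm}
\nu e^{\beta V}\,Qe^{\beta V}=\nu\exp(\beta V+HV/\tau).
\end{equation}

\begin{cor}
\label{cor:cycles}
Let $n\ge3$. In each of the following cases, the mean flow of ordinary TD has
a nonconstant periodic orbit for some state reward and some smooth family
with two parameters:
\begin{itemize}
\item[(i)] any fixed non-reversible policy;
\item[(ii)] softmax navigation, if the graph of $Q$ is not complete;
\item[(iii)] the Metropolis policies \eqref{eq:metro}, for any $\beta>0$, if
the bonus \eqref{eq:bonus} is left out of the reward.
\end{itemize}
\end{cor}

Case (i) may be compared with the divergent examples of \cite{BB20}, which
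assume that $\operatorname{diag}(\mu)(\Id-\gamma P)$ has a non-real
eigenvalue. In cases (ii) and (iii), every policy along the orbit is
reversible.

\begin{proof}
The proof of Theorem~\ref{thm:converse} only uses families with two
parameters, so (i) follows from it. For (ii), choose distinct $i,j,k$ with
$Q(i,k)>0=Q(j,k)$. By \eqref{eq:softm}, the ratio $\mu_V(i)/\mu_V(j)$ depends
on $V(k)$. So the policies are not Gibbs-reversible.

In (iii) the mean flow is given by the field
$g:=\mu_V\,(R+\gamma P_VV-V)$. Choose adjacent states $j\ne k$ and a third
state $i$. Choose $W$ such that there is no tie in any of the minima
\eqref{eq:metro} along edges, and such that $x:=W(k)-W(j)$ is positive and
large. Near $W$ the field $g$ is smooth, $P_V(j,k)$ is constant, and
$P_V(k,j)$ is a constant times $e^{\beta(V(j)-V(k))}$. We have
\[
(P_VV)(s)=V(s)+\sum_{y\ne s}P_V(s,y)\big(V(y)-V(s)\big),
\]
where $P_V(s,y)$ depends only on $V(s)$ and $V(y)$. So at $W$,
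\[
\partial_k(P_VV)(j)=P_{jk},\qquad \partial_j(P_VV)(k)=(1-\beta x)P_{kj}.
\]
Choose $R$ so that $g_j=g_k=0\ne g_i$ at $W$. By reversibility,
$\Omega_{jk}=\gamma\beta x\,\mu_jP_{jk}\ne0$. Lemma~\ref{lem:loop} applies.
\end{proof}

\paragraph{A gradient descent for softmax navigation.}
By \eqref{eq:softm}, softmax navigation satisfies condition (c) with
$\kappa=1/\tau$. So the cycles of case (ii) disappear if the TD error
$\delta$ is replaced with $\tau(1-e^{-\delta/\tau})$. This amounts to a
rescaled residual of the exponentiated Bellman equation, the equation that
underlies Z-learning \cite{Tod06}.

The modified step needs only one transition when the state rewards are
deterministic. Indeed, if the bonus is paid as
$-\tau\ln\big(P_V(s,s')/Q(s,s')\big)$, the observed TD error equals
$\delta_V(s)$ whatever $s'$ is. The loss is explicit, and its first term is
the squared Dirichlet norm of the exponentiated error under the optimal
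policy.

\begin{prop}
\label{prop:softmax}
For softmax navigation, let $m_V$ be the measure \eqref{eq:softm}, and
define $Z_V$ and $\cE_V$ from it. Let $\phi=\phi_{1/\tau}$. For every smooth
family, the mean of $\Delta^\phi\theta$ under $\mu_\theta$ is
$-\partial_\theta\cL(V_\theta)/(2Z_\theta)$, where, with $f=V-V^*$,
\[
\cL(V)=\frac{\gamma}{\beta^2}\,\cE_{V^*}\big(e^{\beta f},e^{\beta f}\big)
+2\tau\sum_sm_{V^*}(s)\int_0^{f(s)}
\big(e^{(\beta+1/\tau)x}-e^{2\beta x}\big)\,dx .
\]
This loss is nonnegative and vanishes only at $V^*$.
\end{prop}

\begin{proof}
The two expressions in \eqref{eq:softm} give, respectively,
\[
m_V=m_{V^*}\,e^{\beta f}\,P_{V^*}e^{\beta f},\qquad
m_Ve^{-\delta_V/\tau}=\nu e^{\beta V+(V-R)/\tau}
=m_{V^*}e^{(\beta+1/\tau)f},
\]
where the last equality uses $\delta_{V^*}=0$. By \eqref{eq:dir},
\begin{align*}
\nabla\cL(V)&=2\tau\,m_{V^*}\Big(e^{\beta f}(\Id-P_{V^*})e^{\beta f}
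+e^{(\beta+1/\tau)f}-e^{2\beta f}\Big)\\
&=2\tau\,m_V\big(e^{-\delta_V/\tau}-1\big)=-2\,m_V\,\phi(\delta_V).
\end{align*}
The chain rule gives the first claim. The second holds because
$1/\tau>\beta$.
\end{proof}

\section{Convergence Along a Single Trajectory}
\label{sec:online}

So far the state was drawn from the stationary distribution of the current
policy. We now consider the online algorithm, in which the policy changes
after every transition.

We treat two cases together. The first is the step \eqref{eq:td} in the
setting of Theorem~\ref{thm:main}, with bounded rewards. The second is the
step \eqref{eq:phi} under condition (c) of Theorem~\ref{thm:converse}. In both
cases the mean step is $-\nabla L(\theta)/(2Z_\theta)$, where
$L(\theta):=\cL(V_\theta)$ is $C^2$.

At time $t$ the agent moves from $s_t$ to $s_{t+1}$ according to
$\pi_{\theta_t}$, computes the step $\Delta_t$ for this transition, and sets
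\begin{equation}
\theta_{t+1}:=\Pi_\Theta(\theta_t+\alpha_t\Delta_t).
\end{equation}
Here $\Pi_\Theta$ is the Euclidean projection onto a compact convex set
$\Theta$ containing $\theta_0$. The learning rates are deterministic, positive
and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. A
point $\theta\in\Theta$ is \emph{stationary} if
$\nabla L(\theta)\cdot(\theta'-\theta)\ge0$ for all $\theta'\in\Theta$.

\begin{thm}
\label{thm:online}
For every smooth family and every initial state, almost surely,
$L(\theta_t)$ converges and every limit point of $(\theta_t)$ is stationary.

If the projection is omitted, then almost surely on the event that
$(\theta_t)$ is bounded, $L(\theta_t)$ converges and
$\nabla L(\theta_t)\to0$.
\end{thm}

Once the gradient structure is known, standard tools apply. We use the
Moreau envelope for the projection, as in \cite{DD19}, and the Poisson
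equation for the Markov noise, as in \cite{BMP90}. We also use the following
case of the Robbins--Siegmund theorem \cite{RS71}. Let $X_t$ be adapted and
bounded, let $Y_t\ge0$ be adapted, and let $\eps_t\geq0$ be deterministic and
summable. If $\E[X_{t+1}\mid\mathcal F_t]\le X_t-Y_t+\eps_t$, then almost
surely $X_t$ converges and $\sum Y_t<\infty$.

\begin{proof}
The letter $C$ denotes constants that do not depend on $t$. Let $\lambda>0$
be a Lipschitz constant of $\nabla L$ on $\Theta$. For $\theta\in\Theta$ put
\[
\widehat L(\theta):=\min_{y\in\Theta}
\big\{L(y)+\lambda\norm{y-\theta}^2\big\}.
\]
The function being minimized is $\lambda$-strongly convex. Its minimizer
$\hat\theta$ is characterized by
\begin{equation}
\label{eq:vi}
\big(\nabla L(\hat\theta)+2\lambda(\hat\theta-\theta)\big)
\cdot(y-\hat\theta)\ge0\qquad\text{for all }y\in\Theta .
\end{equation}
Adding two such inequalities shows that $\theta\mapsto\hat\theta$ is
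$2$-Lipschitz. Taking $y=\theta$ and using the Lipschitz bound on $\nabla L$
shows that
\begin{equation}
\label{eq:descent}
\nabla L(\theta)\cdot(\theta-\hat\theta)\ge
\lambda\norm{\theta-\hat\theta}^2 .
\end{equation}
The steps $\Delta_t$ are bounded, and the projection does not increase the
distance to $\hat\theta_t$. Therefore
\begin{equation}
\label{eq:onestep}
\begin{split}
\widehat L(\theta_{t+1})
&\le L(\hat\theta_t)+\lambda\norm{\theta_t+\alpha_t\Delta_t-\hat\theta_t}^2\\
&\le\widehat L(\theta_t)
+2\lambda\alpha_t(\theta_t-\hat\theta_t)\cdot\Delta_t+C\alpha_t^2 .
\end{split}
\end{equation}

Let $G_\theta(s)$ be the conditional mean of the step at state $s$; it is
$C^1$ in $\theta$. Put
$F_\theta(s):=2\lambda(\theta-\hat\theta)\cdot G_\theta(s)$ and
$\bar F_\theta:=\E_{\mu_\theta}F_\theta$. The gradient formula and
\eqref{eq:descent} give
\[
\bar F_\theta=-\frac{\lambda}{Z_\theta}\,
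\nabla L(\theta)\cdot(\theta-\hat\theta)
\le-\eta\norm{\theta-\hat\theta}^2,\qquad
\eta:=\frac{\lambda^2}{\max_\Theta Z_\theta}>0 .
\]
Since $P_\theta$ is irreducible, the matrix
$\Id-P_\theta+\mathbf 1\mu_\theta^\top$ is invertible. The function
$\xi_\theta:=(\Id-P_\theta+\mathbf 1\mu_\theta^\top)^{-1}
(F_\theta-\bar F_\theta)$ has mean zero under $\mu_\theta$, so it solves
$\xi_\theta-P_\theta\xi_\theta=F_\theta-\bar F_\theta$. It is bounded and
Lipschitz on the compact set $\Theta$.

Set $X_t:=\widehat L(\theta_t)+\alpha_t\xi_{\theta_t}(s_t)$ and
$d_t:=\norm{\theta_t-\hat\theta_t}$. The sequence
$\eps_t:=\alpha_t^2+\alpha_t-\alpha_{t+1}$ is summable. As
$\norm{\theta_{t+1}-\theta_t}\le C\alpha_t$, we have
\[
\big|\alpha_{t+1}\xi_{\theta_{t+1}}(s_{t+1})
-\alpha_t\xi_{\theta_t}(s_{t+1})\big|\le C\eps_t .
\]
Let $\mathcal F_t$ be the history up to time $t$. With \eqref{eq:onestep},
we get
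\begin{align*}
\E[X_{t+1}\mid\mathcal F_t]
&\le\widehat L(\theta_t)
+\alpha_t\big(F_{\theta_t}+P_{\theta_t}\xi_{\theta_t}\big)(s_t)+C\eps_t\\
&=X_t+\alpha_t\bar F_{\theta_t}+C\eps_t
\;\le\; X_t-\eta\,\alpha_td_t^2+C\eps_t .
\end{align*}
So almost surely $\widehat L(\theta_t)$ converges and
$\sum\alpha_td_t^2<\infty$.

We also have $|d_{t+1}-d_t|\le C\alpha_t$. Suppose that $d_t\ge2a>0$ at some
time $t$. The sequence then stays above $a$ until the subsequent learning
rates add up to $a/C$, so $\sum_{t'\ge t}\alpha_{t'}d_{t'}^2\ge a^3/C$. This
is impossible for large $t$. Hence $d_t\to0$. It follows that
$L(\theta_t)-\widehat L(\theta_t)\to0$, so $L(\theta_t)$ converges. Every
limit point satisfies $\hat\theta=\theta$, and is stationary by
\eqref{eq:vi}.

Finally, omit the projection. For each integer $N\geq\norm{\theta_0}$, couple
the algorithm with its version projected onto the ball of radius $N+1$, so
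that the two agree until the first projection. On the event
$\sup_t\norm{\theta_t}\le N$ they agree forever. All limit points are then
interior stationary points, at which $\nabla L=0$. Take the union over $N$.
\end{proof}

For some nonlinear families, every stationary point is a global minimum. The
reason is that $\cL$ is convex as a function of the measure $m_V$. This is an
instance of the convexity of regularized control problems in the occupation
measure \cite{NJG17}.

\begin{cor}
\label{cor:global}
In the setting of Theorem~\ref{thm:main}, let $\beta>0$ and let the rewards
be bounded. Let $b_1,\dots,b_d$ be nonnegative functions on states with
positive sum, and
\[
V_\theta:=\frac1\beta\ln\sum_{i=1}^de^{\beta\theta_i}b_i .
\]
Let $\Theta$ be a product of compact intervals. Then $V_{\theta_t}$ converges
almost surely to the unique minimizer of $\cL$ on
$\{V_\theta:\theta\in\Theta\}$.
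\end{cor}

The family need not contain $V^*$. State aggregation is the case where the
$b_i$ are the indicator functions of a partition.

\begin{proof}
Each coordinate of $T$ is a maximum of affine functions. So
$W\mapsto\scal{1}{TW-\gamma W}{m_V}$ is convex. Its derivative vanishes at
$W=V$, by \eqref{eq:env} and stationarity. Thus \eqref{eq:Dformula} can be
written
\[
\gamma\,\cD(V)=\frac2\beta\max_W\,
\scal{1}{(1-\gamma)V^*-TW+\gamma W}{m_V},
\]
a maximum of linear functions of $m_V$. With \eqref{eq:kl}, this shows that
$\cL$ is strictly convex in $m_V$.

The measure $m_\theta$ is linear in the variables $z_i:=e^{\beta\theta_i}$,
which range over a product of intervals. This change of variables acts on
each coordinate with positive derivative, so it preserves stationary points.
Hence every stationary point is a global minimizer, and all minimizers give
the same function $V_\theta$. Apply Theorem~\ref{thm:online}.
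\end{proof}

\section{Discussion and Conclusion}

\paragraph{Low temperatures.}
In our examples the bonus is $O(1/\beta)$, so $V^*$ is within
$O\big(1/(\beta(1-\gamma))\big)$ of the optimal value of the same problem
without a bonus. Large $\beta$ is thus the case of interest. The policy then
depends on the value estimate with a Lipschitz constant of order $\beta$,
outside the range of \cite{MMR08,ZXL19}. Theorem~\ref{thm:online} covers this
regime for our class of problems, with linear and nonlinear families alike.
It does not promise fast convergence. The constants in its proof depend on
the mixing of the greedy policies, which can be very slow at low
temperature.

\paragraph{Scope of the results.}
Outside Corollary~\ref{cor:global} we only obtain stationary points, and we
do not prove that unprojected iterates stay bounded. Theorem~\ref{thm:pg}
concerns the mean step; in practice the centering term must be estimated, and
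we have not analyzed that estimate. The necessity in
Theorem~\ref{thm:converse} refers to guarantees that hold for all rewards and
all smooth families. A particular family may well converge without
Gibbs-reversibility.

\paragraph{Conclusion.}
The interpretation of TD as a gradient descent extends from evaluation to
control. Among regularized greedy policies on three or more states, it holds
precisely for those that are reversible with respect to a Gibbs measure of
the value estimate. For these policies the Dirichlet term of the loss becomes
the regret, so that a single TD update both fits the value function and
optimizes the policy.

\begin{thebibliography}{CYLW19}

\bibitem[BB20]{BB20}
D.~Brandfonbrener and J.~Bruna.
Geometric insights into the convergence of nonlinear TD learning.
\emph{ICLR}, 2020. arXiv:1905.12185.

\bibitem[BGL20]{BGL20}
A.~Barr, W.~Gispen and A.~Lamacraft.
Quantum ground states from reinforcement learning.
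\emph{Mathematical and Scientific Machine Learning}, 2020.

\bibitem[BMP90]{BMP90}
A.~Benveniste, M.~M\'etivier and P.~Priouret.
\emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem[Car09]{Car09}
C.~Carath\'eodory.
Untersuchungen \"uber die Grundlagen der Thermodynamik.
\emph{Math. Ann.}, 67:355--386, 1909.

\bibitem[CYLW19]{CYLW19}
Q.~Cai, Z.~Yang, J.~D. Lee and Z.~Wang.
Neural temporal-difference learning converges to global optima.
\emph{NeurIPS}, 2019.

\bibitem[Dai18]{Dai18}
B.~Dai et al.
SBEED: Convergent reinforcement learning with nonlinear function
approximation. \emph{ICML}, 2018. arXiv:1712.10285.

\bibitem[DD19]{DD19}
D.~Davis and D.~Drusvyatskiy.
Stochastic model-based minimization of weakly convex functions.
\emph{SIAM J. Optim.}, 29:207--239, 2019.

\bibitem[Gor96]{Gor96}
G.~J. Gordon.
Chattering in SARSA($\lambda$).
Technical report, Carnegie Mellon University, 1996.

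\bibitem[GSP19]{GSP19}
M.~Geist, B.~Scherrer and O.~Pietquin.
A theory of regularized Markov decision processes. \emph{ICML}, 2019.

\bibitem[LO21]{LO21}
R.~Liu and A.~Olshevsky.
Temporal difference learning as gradient splitting.
\emph{ICML}, 2021. arXiv:2010.14657.

\bibitem[LPW09]{LPW09}
D.~A. Levin, Y.~Peres and E.~L. Wilmer.
\emph{Markov Chains and Mixing Times}. AMS, 2009.

\bibitem[MMR08]{MMR08}
F.~S. Melo, S.~P. Meyn and M.~I. Ribeiro.
An analysis of reinforcement learning with function approximation.
\emph{ICML}, 2008.

\bibitem[NJG17]{NJG17}
G.~Neu, A.~Jonsson and V.~G\'omez.
A unified view of entropy-regularized Markov decision processes.
arXiv:1705.07798, 2017.

\bibitem[OGB25]{OGB25}
M.~Overmars, J.~Goseling and R.~Boucherie.
Convergence of off-policy TD(0) with linear function approximation for
reversible Markov chains. arXiv:2510.25514, 2025.

\bibitem[Oll18]{Oll18}
Y.~Ollivier.
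Approximate temporal difference learning is a gradient descent for
reversible policies. arXiv:1805.00869, 2018.

\bibitem[RS71]{RS71}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some
applications. In \emph{Optimizing Methods in Statistics}, Academic Press,
1971.

\bibitem[SCA17]{SCA17}
J.~Schulman, X.~Chen and P.~Abbeel.
Equivalence between policy gradients and soft Q-learning.
arXiv:1704.06440, 2017.

\bibitem[SKI26]{SKI26}
H.~Settai, T.~Kozuno and S.~Ito.
On the convergence of semi-gradient TD: a mean field perspective.
arXiv:2610.20014, 2026.

\bibitem[Tod06]{Tod06}
E.~Todorov.
Linearly-solvable Markov decision problems. \emph{NIPS}, 2006.

\bibitem[TPO23]{TPO23}
H.~Tian, I.~Ch. Paschalidis and A.~Olshevsky.
On the performance of temporal difference learning with neural networks.
\emph{ICLR}, 2023. arXiv:2312.05397.

\bibitem[TVR97]{TVR97}
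J.~N. Tsitsiklis and B.~Van Roy.
An analysis of temporal-difference learning with function approximation.
\emph{IEEE Trans. Automat. Control}, 42:674--690, 1997.

\bibitem[ZTL23]{ZTL23}
S.~Zhang, R.~Tachet des Combes and R.~Laroche.
On the convergence of SARSA with linear function approximation.
\emph{ICML}, 2023. arXiv:2202.06828.

\bibitem[ZXL19]{ZXL19}
S.~Zou, T.~Xu and Y.~Liang.
Finite-sample analysis for SARSA with linear function approximation.
\emph{NeurIPS}, 2019.

\end{thebibliography}

\end{document}
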